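\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}

\title{Where the median of randomized nets stops being optimal:\\ an exact exponent on Wiener and Barron spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

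\begin{document}
\maketitle

\begin{abstract}
The median of randomized digital nets is known to attain almost the optimal integration rate on several smoothness classes without being told the smoothness. We show that this property is not universal. Consider the Korobov spaces whose Fourier coefficients, weighted to mixed order $\alpha>1-1/q$, lie in $\ell^q$. Use base-2 nets with $n$ points, either completely random or linearly scrambled with bounded $t$, and a number of replicates between a sufficiently large constant and $n^{o(1)}$. Then the median attains the optimal exponent $\alpha+1/q$ if and only if $q\ge2$. For $q<2$, no other choice of binary generating matrices attains it either. For $q=1$, and for the Barron space of order $s\alpha$ in dimension $s$, the worst-case root mean squared error is $n^{-\theta+o(1)}$, where $(1+3^{1/(2\theta)})^\theta=2^{1+\alpha}$. No other way of combining the replicate means has a better exponent.
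\end{abstract}

\section{Introduction}

A randomized quasi-Monte Carlo (QMC) rule estimates an integral over $[0,1]^s$ by averaging the integrand over $n$ random but evenly spread points. For linearly scrambled digital nets and smooth integrands, most of the variance comes from rare bad scrambles. The median of several independent averages discards these and can converge much faster than their mean \cite{PO1,PO2,GSM}.

Pan \cite{Pan} proved that the median adapts to finite smoothness. On three families of spaces with dominating mixed smoothness, its root mean squared error (RMSE) is within a factor $n^\epsilon$ of optimal, although the smoothness is never supplied to the algorithm. Later work gives dimension-independent bounds \cite{Pan2} and treats other randomizations \cite{GLT,YZP}. The negative result in \cite{GS} concerns nested scrambling and does not apply to the linear randomizations considered here. Section~5 of \cite{Pan} asks whether a single argument could prove near-optimality for all well-behaved notions of smoothness.

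We show that near-optimality fails on a classical scale, already for $s=1$. The Korobov space $\K^\alpha_q$, with $\alpha>1-1/q$, measures weighted Fourier coefficients in $\ell^q$. The case $q=2$ is the periodic Sobolev space of mixed smoothness, and $q=1$ is a weighted Wiener algebra. The optimal randomized exponent is $\alpha+1/q$, and medians of lattice rules attain it for every $q$. The median of \cite{Pan} attains it for $q\ge2$. For every $q<2$, however, a median of $n^{o(1)}$ binary digital nets loses a power of $n$, however the nets are designed or randomized.

At $q=1$ we find the exact exponent for both randomizations of \cite{Pan}, assuming bounded $t$ and between a large enough constant and $n^{o(1)}$ replicates. For every $s$ and every $\alpha>0$ it is the solution $\theta=\theta(\alpha)$ of
\begin{equation}\label{eq:theta}
\bigl(1+3^{1/(2\theta)}\bigr)^{\theta}=2^{1+\alpha}.
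\end{equation}
For instance, $\theta(1)\approx1.569$ and $\theta(2)\approx2.583$. In these two cases the results of \cite{Pan} give $1.5$ and $2.5$, while the optimal exponents are $2$ and $3$. The known rate can therefore be improved up to $\theta$ and no further. The lower bound holds for every function of the replicate means, even one that also sees the generating matrices and shifts. The exponent also depends on the base: for completely random designs in a prime base $b$, the loss tends to zero as $b\to\infty$.

The proofs start from the product formula for the Walsh coefficients of an exponential, which is familiar in number theory; see Bourgain \cite{Bou}. The number $\sqrt3$ comes from the orbit $\{1/3,2/3\}$ of the doubling map, as in Gelfond's estimate for Thue--Morse sums \cite{Gel}. His pairing argument gives our upper bound when $\theta\le1$. Beyond that we need $\ell^p$ bounds with $p<1$, where bounds for single exponentials no longer pass to mixtures. The main new ingredient is a weighted inequality, Lemma~\ref{lem:product}(a), which shows that mixtures are no worse than Gelfond's orbit. Its telescoping proof is an instance of the sub-action method of ergodic optimization \cite{Jen}. The lower bounds follow Bakhvalov's principle of averaging over random integrands, and one step isolates large coefficients by hashing, as in \cite{CCF}. The lattice benchmark adapts \cite{Bak,KKNU,GK}, and we claim no novelty for it. Other randomized methods for Wiener-type spaces appear in \cite{CXZ,DGS}.

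Section~\ref{sec:back} fixes notation and identifies the optimal rate. Subsections~\ref{sub:upper} and~\ref{sub:lower} prove the matching bounds for $q=1$. Subsection~\ref{sub:q} treats general $q$ and arbitrary binary nets, and Subsection~\ref{sub:base} treats large bases. Section~\ref{sec:disc} lists what remains open.

\section{Background and notation}\label{sec:back}

Let $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$ and $n=2^m$. We write $e(y)=\exp(2\pi\mathrm{i}y)$, $e_\omega(x)=e(\omega x)$, and $|\bL|=\sum_jL_j$ for $\bL\in\N^s$. For sequences, $\|c\|_p=(\sum_k|c_k|^p)^{1/p}$, and $\|\cdot\|_p^{\min(p,1)}$ is subadditive for every $p>0$. A constant $C$ may depend on $s$, on the parameter $t$ below and on fixed exponents, but not on $m$, the integrand or the number of replicates. The target is $\mu=\int_{[0,1]^s}f(\bx)\rd\bx$.

We fix an infinitely differentiable $\varphi\ge0$ with compact support in $(0,1)$ and integral $1$. Its Fourier transform $\tilde\varphi(\omega)=\int\varphi(x)e(-\omega x)\rd x$ decays faster than any power.

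\subsection{Digital nets and randomization}

Write $\vec k$ for the digit vector of an integer $k=\sum_{\ell\ge1}k_\ell2^{\ell-1}$ and $\vec x$ for that of $x=\sum_{\ell\ge1}x_\ell2^{-\ell}$. Matrices $C_j\in\F_2^{\infty\times m}$ and shifts $\vec D_j\in\F_2^\infty$, $1\le j\le s$, define the \emph{net rule}
\[
Q(f)=\frac1n\sum_{i=0}^{n-1}f(\bx_i),\qquad \vec x_{ij}=C_j\vec i+\vec D_j .
\]
We call the following two randomizations \emph{standard}. In both, the shifts consist of independent fair bits and are independent of the matrices.
\begin{itemize}
\item In the completely random design, all entries of all $C_j$ are independent fair bits.
\item In random linear scrambling, $C_j=M_j\mathcal C_j$. The $M_j\in\F_2^{\infty\times m}$ are independent and lower triangular, with unit diagonal and independent fair bits below it. The fixed $\mathcal C_j\in\F_2^{m\times m}$ generate a $(t,m,s)$-net, with $t$ independent of $m$. This means that the first $\ell_j$ rows of the $\mathcal C_j$ are jointly linearly independent whenever $\sum_j\ell_j\le m-t$.
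\end{itemize}
The sample median of $2r-1$ independent copies of $Q(f)$ is denoted by $\hat\mu^{(r)}$.

Under linear scrambling, let $V_{j,\ell}$ be the span of the first $\min(\ell,m)$ rows of $\mathcal C_j$. For the completely random design, let $V_{j,\ell}=\F_2^m$ and $t=0$. In both cases the definitions give:
\begin{itemize}
\item[(P1)] All rows of all $C_j$ are independent. Row $\ell$ of $C_j$ is uniform on a coset of $V_{j,\ell-1}$ contained in $V_{j,\ell}$.
\item[(P2)] If $sL\ge m$, then $V_{1,L}+\dots+V_{s,L}$ has codimension at most $t$.
\end{itemize}

\subsection{Fourier--Walsh decomposition}

The Walsh functions $\wal_{\bk}(\bx)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec x_j}$, $\bk\in\N_0^s$, are an orthonormal basis of $L^2([0,1]^s)$. We denote Walsh coefficients by $\hat f(\bk)$, trigonometric Fourier coefficients by $\tilde f(\bh)$, and digitwise addition modulo $2$ by $\oplus$. Put
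\[
z(\bk)=\sum_j\vec k_j^{\mathsf T}C_j\in\F_2^m,\quad Z(\bk)=\mathbf 1\{z(\bk)=0\},\quad S(\bk)=(-1)^{\sum_j\vec k_j^{\mathsf T}\vec D_j}.
\]
Under a standard randomization, $\wal_{\bk}(\bx_i)=S(\bk)(-1)^{z(\bk)\vec i}$ almost surely, and the $S(\bk)$ are orthonormal given the matrices. Hence, in mean square,
\begin{equation}\label{eq:error}
Q(f)-\mu=\sum_{\bk\ne\bz}Z(\bk)S(\bk)\hat f(\bk).
\end{equation}
By \cite[Lemma 1]{Pan} and its proof, both standard randomizations satisfy
\begin{equation}\label{eq:hit}
\Pr(Z(\bk)=1)\le2^{t+s}/n\qquad(\bk\ne\bz).
\end{equation}

Let $u_0(y)=(1+e(y))/2$ and $u_1(y)=(1-e(y))/2$, so that $|u_0(y)|=|\cos\pi y|$ and $|u_1(y)|=|\sin\pi y|$. The digits of a uniform variable are independent, so
\begin{equation}\label{eq:prod}
\widehat{e_\omega}(k)=\prod_{\ell\ge1}u_{k_\ell}(2^{-\ell}\omega)\qquad(\omega\in\R).
\end{equation}
If $|\omega|<2^L$ and $i\ge1$, the factor at position $\ell=L+i$ obeys
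\begin{equation}\label{eq:high}
|u_0(2^{-\ell}\omega)|\le1,\qquad|u_1(2^{-\ell}\omega)|\le\pi2^{-i}.
\end{equation}
For $0\le k<2^L$ and $h\in\Z$, the first $L$ factors give
\[
U_L(k,h)=\prod_{\ell=1}^Lu_{k_\ell}(2^{-\ell}h)=2^{-L}\sum_{a=0}^{2^L-1}e(ha2^{-L})\,\wal_k(a2^{-L}).
\]
This is $2^L$-periodic in $h$. Over one period it is a unitary matrix, because it relates two orthonormal bases.

\subsection{Mean squared error of the median}

The next lemma recasts the truncation argument of \cite[Section 2]{Pan} in terms of $\ell^p$ norms.

\begin{lemma}\label{lem:tail}
Let $Z_k\in\{0,1\}$ be random and let $S_k$ be orthonormal conditionally on $(Z_k)$. For $c\in\ell^2$ and $0<p\le2$ put $X=\sum_kZ_kS_kc_k$ and $\sigma^p=\sum_k\Pr(Z_k=1)|c_k|^p$. Then
\[
\Pr(|X|>\tau)\le(\sigma/\tau)^p\qquad(\tau>0).
\]
If $X$ is real and $r\ge4/p$, the median of $2r-1$ independent copies of $X$ has second moment at most $2\cdot4^{2/p}\sigma^2$.
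\end{lemma}

\begin{proof}
Apply a union bound to the terms with $|c_k|>\tau$ and Chebyshev's inequality to the sum of the others. This gives
\[
\Pr(|X|>\tau)\le\sum_k\Pr(Z_k=1)\min(1,|c_k|^2/\tau^2)\le(\sigma/\tau)^p.
\]
Put $\tau_0=4^{1/p}\sigma$. The median exceeds $\tau\ge\tau_0$ in modulus only if $r$ of the copies do, which has probability at most $4^r(\sigma/\tau)^{pr}\le(\tau_0/\tau)^4$. Its second moment is thus at most $\tau_0^2+\int_{\tau_0}^\infty2\tau(\tau_0/\tau)^4\rd\tau=2\tau_0^2$.
\end{proof}

By \eqref{eq:error} and \eqref{eq:hit}, a standard randomization therefore satisfies
\begin{equation}\label{eq:rmse}
\bigl(\E(\hat\mu^{(r)}-\mu)^2\bigr)^{1/2}\le Cn^{-1/p}\|\hat f\|_p\qquad(0<p\le2,\ r\ge4/p).
\end{equation}

\subsection{Function spaces and the optimal rate}

Put $\langle\bo\rangle=\prod_j(1+|\omega_j|)$. For $1\le q\le\infty$ and $\alpha>1-1/q$, the space $\K^\alpha_q$ consists of the real continuous one-periodic functions with
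\[
\|f\|_{\alpha,q}=\bigl\|\bigl(\langle\bh\rangle^\alpha\tilde f(\bh)\bigr)_{\bh\in\Z^s}\bigr\|_q<\infty .
\]
The condition on $\alpha$ makes their Fourier series converge absolutely.

For $q=1$ we also allow nonperiodic integrands. Suppose that a real $f$ satisfies $f(\bx)=\int_{\R^s}e(\bo\cdot\bx)\rd\nu(\bo)$ on $[0,1]^s$ for a complex measure $\nu$. Taking infima over such $\nu$, define
\[
\|f\|_{\W^\alpha}=\inf\int\langle\bo\rangle^\alpha\rd|\nu|,\qquad
\|f\|_{\B^{\beta}}=\inf\int(1+\|\bo\|_\infty)^{\beta}\rd|\nu| .
\]
We call $\W^\alpha$ the mixed Wiener space. The space $\B^\beta$ is the spectral Barron space, introduced for $\beta=1$ in \cite{Bar}. Finally, for continuous periodic $f$ let
\[
\|f\|_*=\sum_{\bh\in\Z^s}(1+\|\bh\|_\infty)^{s\alpha}|\tilde f(\bh)| .
\]
Since $\langle\bo\rangle\le(1+\|\bo\|_\infty)^s$,
\begin{equation}\label{eq:embed}
\|f\|_{\W^\alpha}\le\|f\|_{\alpha,1}\le\|f\|_*,\qquad\|f\|_{\W^\alpha}\le\|f\|_{\B^{s\alpha}}\le\|f\|_* .
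\end{equation}

\begin{proposition}\label{prop:opt}
Let $1\le q\le\infty$ and $\alpha>1-1/q$. Every randomized algorithm using at most $n$ function values has worst-case RMSE at least $C^{-1}n^{-\alpha-1/q}$ on the unit ball of $\K_q^\alpha$. For $r\ge4(\alpha+1/q)$, a median of $2r-1$ random lattice rules with at most $n$ points each has RMSE at most $Cn^{-\alpha-1/q+\epsilon}\|f\|_{\alpha,q}$ for every $\epsilon>0$.
\end{proposition}

\begin{proof}
The $4n$ functions $n^{1-\alpha-1/q}\varphi(4nx_1-a)$, $0\le a<4n$, have disjoint supports and integral $n^{-\alpha-1/q}/4$. Their Fourier coefficients in $x_1$ have modulus $n^{-\alpha-1/q}|\tilde\varphi(h/(4n))|/4$, so their norms are bounded. Run on the zero function, an algorithm misses one of these supports with probability at least $3/4$. On that event it cannot distinguish the corresponding function from its negative. This proves the lower bound.

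For the upper bound let $n\ge4$. Draw uniformly a prime $P\in(n/2,n]$, a generating vector $\boldsymbol g\in(\Z/P\Z)^s$ and a shift $\Delta\in[0,1]^s$. The shifted lattice rule has error
\[
\sum_{\bh\ne\bz}\mathbf 1\{\bh\cdot\boldsymbol g\equiv0\bmod P\}\,e(\bh\cdot\Delta)\tilde f(\bh).
\]
There are at least $C^{-1}n/\log n$ choices of $P$, and at most $\log|h|/\log(n/2)$ of them divide a given integer $h\neq0$. So the indicator has mean at most $C\log(2+\|\bh\|_\infty)/n$. If $1<1/p<\alpha+1/q$, H\"older's inequality gives $\sum_{\bh}\log(2+\|\bh\|_\infty)|\tilde f(\bh)|^p\le C\|f\|_{\alpha,q}^p$. Now apply Lemma~\ref{lem:tail}.
\end{proof}

\section{Convergence rate of the median}

For $0<p\le2$ define
\[
\Lambda(p)=\Bigl(\frac12\Bigr)^p+\Bigl(\frac{\sqrt3}2\Bigr)^p,\qquad\gamma(p)=\frac{\log_2\Lambda(p)}p,\qquad\rho(p)=\frac{(\sqrt3/2)^p}{\Lambda(p)}\in\Bigl(\frac12,\frac34\Bigr].
\]
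The number $2^{\gamma(p)}$ is the $\ell^p$ norm of $(1/2,\sqrt3/2)$. Thus $\gamma$ decreases strictly and continuously from $\infty$ to $\gamma(2)=0$. For $\alpha>0$ we define $\theta=\theta(\alpha)>1/2$ by $\gamma(1/\theta)=\alpha$, which is equation \eqref{eq:theta}. H\"older's inequality and the inequality of arithmetic and geometric means give, respectively, the first two inequalities in
\begin{equation}\label{eq:range}
\alpha+\tfrac12<\theta(\alpha)<\alpha+1-\tfrac14\log_23<\alpha+0.604 .
\end{equation}

\subsection{When $f$ is in a Wiener or Barron space: the upper bound}\label{sub:upper}

Let $X(y)=2|\cos\pi y|$ and $Y(y)=(2/\sqrt3)|\sin\pi y|$. Both equal $1$ at $y=1/3$ and $y=2/3$. The following lemma says that this orbit maximizes two kinds of products, up to constants.

\begin{lemma}\label{lem:product}
Let $y\in\R$ and $L\in\N$.
\begin{itemize}
\item[(a)] If $1/2\le\rho\le3/4$ and $\psi=(1-\rho)X+\rho Y$, then $\prod_{i=0}^{L-1}\psi(2^iy)\le2$.
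\item[(b)] If $0<p<2$, then $\prod_{i=0}^{L-1}\bigl(|\cos(\pi2^iy)|^p+|\sin(\pi2^iy)|^p\bigr)\le C\Lambda(p)^L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\lambda=3-4\rho\in[0,1]$ and $v=3+\lambda(Y-1)$, so that $2\le v\le4$. It suffices to prove $\psi(y)\le v(2y)/v(y)$, because the product then telescopes.

Write $a=X(y)-1$, $b=Y(y)-1$ and $d=-(a+3b)$. The identity $X^2+3Y^2=4$ says that $2d=a^2+3b^2$. In particular $d\ge0$. Since $Y(2y)=X(y)Y(y)$, we have
\[
4\psi(y)=4-d+\lambda(a-b),\quad v(y)=3+\lambda b,\quad v(2y)=3+\lambda(a+b+ab).
\]
Consequently
\[
4\bigl(v(2y)-v(y)\psi(y)\bigr)=3d+\lambda\bigl((b-1)d+4ab\bigr)+\lambda^2b(b-a)=:P(\lambda).
\]
The two expressions for $d$ give
\begin{align*}
P(1)-\tfrac23(1-a)d&=\tfrac43d+(b+\tfrac23a)d+3ab+b^2\\
&=\tfrac23(a^2+3b^2)-(b+\tfrac23a)(a+3b)+3ab+b^2=0 .
\end{align*}
Therefore
\[
P(\lambda)=\tfrac23\lambda(1-a)d+(1-\lambda)\bigl(3d-\lambda b(b-a)\bigr).
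\]
Both terms are nonnegative, since $a\le1$ and $d-b(b-a)=(a+b)^2/2\ge0$.

(b) We use Gelfond's pairing. The numbers $w_i=\sin^2(2\pi2^iy)$ satisfy $w_{i+1}=4w_i(1-w_i)$. So $w_i>3/4$ implies $w_i+w_{i+1}\le3/2$, and hence $\sum_{i<L}w_i\le3L/4+1/4$. The $i$th factor in (b) equals $g(w_i)$, where
\[
g(w)=\sum_{\pm}\Bigl(\frac{1\pm\sqrt{1-w}}2\Bigr)^{p/2}=2^{1-p/2}\sum_{j\ge0}\binom{p/2}{2j}(1-w)^j .
\]
The binomial coefficients with $j\ge1$ are negative, so $g$ is increasing and concave on $[0,1]$. Also $g(3/4)=\Lambda(p)$. The tangent line at $3/4$ gives $g(w)\le\Lambda(p)\exp(c(w-3/4))$ with $c=g'(3/4)/\Lambda(p)>0$. The product is thus at most $\exp(c/4)\Lambda(p)^L$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $0<p<2$ and $\alpha>\gamma(p)$, then $\|\hat f\|_p\le C\|f\|_{\W^\alpha}$. Consequently, for a standard randomization, $\alpha>0$, $r\ge4\theta(\alpha)$ and $\epsilon>0$,
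\[
\bigl(\E(\hat\mu^{(r)}-\mu)^2\bigr)^{1/2}\le Cn^{-\theta(\alpha)+\epsilon}\|f\|_{\W^\alpha}.
\]
\end{theorem}

\begin{proof}
Let $\nu$ represent $f$ and write $\Lambda=\Lambda(p)$. Partition $\R^s$ into the shells
\[
\Omega_{\bL}=\{\bo:2^{L_j-1}\le1+|\omega_j|<2^{L_j}\text{ for all }j\},\qquad\bL\in\N^s .
\]
Let $f_{\bL}$ be represented by the restriction of $\nu$ to $\Omega_{\bL}$. We claim that
\begin{equation}\label{eq:shell}
\|\hat f_{\bL}\|_p\le C\Lambda^{|\bL|/p}\,|\nu|(\Omega_{\bL}).
\end{equation}

First let $p>1$. For $|\omega|<2^L$, equations \eqref{eq:prod}, \eqref{eq:high} and Lemma~\ref{lem:product}(b) give
\[
\|\widehat{e_\omega}\|_p^p\le C\Lambda^L\prod_{i\ge1}(1+\pi^p2^{-ip})\le C\Lambda^L.
\]
Multiplying over the coordinates and applying Minkowski's inequality proves \eqref{eq:shell}.

Now let $p\le1$. Define weights $\beta_L(k)=\prod_{\ell\ge1}\beta_{L,\ell}(k_\ell)$ by
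\[
\bigl(\beta_{L,\ell}(0),\beta_{L,\ell}(1)\bigr)=\begin{cases}(1/2,\sqrt3/2),&\ell\le L,\\(1,2^{L-\ell}),&\ell>L.\end{cases}
\]
Then $\sum_k\beta_L(k)^p\le C\Lambda^L$. With $\rho=\rho(p)$ in Lemma~\ref{lem:product}(a),
\[
(1/2)^{p-1}|u_0(y)|+(\sqrt3/2)^{p-1}|u_1(y)|=\Lambda\psi(y).
\]
That lemma and \eqref{eq:high} therefore give, for all $|\omega|<2^L$,
\[
\sum_k\beta_L(k)^{p-1}|\widehat{e_\omega}(k)|\le2\Lambda^L\prod_{i\ge1}(1+\pi2^{-ip})\le C\Lambda^L .
\]
This is a weighted $\ell^1$ bound, so it passes to mixtures. With $\beta(\bk)=\prod_j\beta_{L_j}(k_j)$ we obtain $\sum_{\bk}\beta(\bk)^{p-1}|\hat f_{\bL}(\bk)|\le C\Lambda^{|\bL|}|\nu|(\Omega_{\bL})$. By H\"older's inequality,
\[
\|\hat f_{\bL}\|_p^p\le\Bigl(\sum_{\bk}\beta(\bk)^{p-1}|\hat f_{\bL}(\bk)|\Bigr)^p\Bigl(\sum_{\bk}\beta(\bk)^p\Bigr)^{1-p}\le C\Lambda^{|\bL|}|\nu|(\Omega_{\bL})^p,
\]
which is \eqref{eq:shell}.

The right side of \eqref{eq:shell} is at most $C2^{(\gamma(p)-\alpha)|\bL|}\int\langle\bo\rangle^\alpha\rd|\nu|$. Summing its $\min(p,1)$th power over $\bL$ proves the first assertion. The second follows from \eqref{eq:rmse} with $1/p$ slightly smaller than $\theta(\alpha)$.
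\end{proof}

\subsection{When $f$ is in a Wiener or Barron space: the lower bound}\label{sub:lower}

The hard integrands oscillate like $e(2^Lx/3)$ in the first $L$ digits. A short block of further digits carries a random modulation, and the remaining digits are used for smoothing.

In this subsection $\theta=\theta(\alpha)$, $p=1/\theta$, $\Lambda=\Lambda(p)=2^{\alpha p}$ and $\rho=\rho(p)$. Let $H=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)<1$. For $0<\delta<(1-H)/6$ put
\[
L=\Bigl\lceil\frac{(1-6\delta)m}{sH}\Bigr\rceil,\qquad J=\lceil12\delta m\rceil .
\]
Then $sL\ge m$. All $o(1)$ terms refer to $m\to\infty$ with $\delta$ fixed. With $\{\cdot\}$ denoting the fractional part, define
\[
F(\bx)=\prod_{j=1}^se\bigl(\lfloor2^Lx_j\rfloor/3\bigr)\,\varphi\bigl(\{2^{L+J}x_j\}\bigr).
\]
We call $L+1,\dots,L+J$ the \emph{middle} positions. The function $F$ does not depend on the middle digits. Let $\mathcal M$ be the set of nonzero $\bv\in\N_0^s$ whose nonzero digits all lie in middle positions. For $\bv\in\mathcal M$ put $F_{\bv}=F\,\wal_{\bv}$. Each $F_{\bv}$ is smooth and periodic, has integral zero, and satisfies $\|\hat F_{\bv}\|_p=\|\hat F\|_p$.

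\begin{lemma}\label{lem:norm}
For $\bv\in\mathcal M$ we have $\|F_{\bv}\|_*\le C\Gamma$, where $\Gamma=L^s2^{sJ+s\alpha(L+J)}$ and $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Each univariate factor of $F_{\bv}$ has the form $e(\lfloor2^Lx\rfloor/3)\,g(\{2^Lx\})$ with $g(y)=\sum_{a=0}^{2^J-1}\pm\varphi(2^Jy-a)$. Its $h$th Fourier coefficient is
\[
\tilde g(2^{-L}h)\cdot2^{-L}\sum_{a=0}^{2^L-1}e\bigl(a(1/3-2^{-L}h)\bigr),
\]
where $\tilde g$ is the Fourier transform of $g$. The first factor has modulus at most $|\tilde\varphi(2^{-L-J}h)|$. The second is a normalized Dirichlet kernel, whose moduli sum to at most $CL$ over any $2^L$ consecutive integers $h$. Sum over such blocks and use the decay of $\tilde\varphi$. For each fixed $\beta\ge0$, the coefficients weighted by $(1+|h|)^\beta$ then have $\ell^1$ norm at most $CL2^J2^{\beta(L+J)}$. Apply this with $\beta=0$ and $\beta=s\alpha$, using $(1+\|\bh\|_\infty)^{s\alpha}\le\sum_j(1+|h_j|)^{s\alpha}$.
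\end{proof}

We next describe the Walsh coefficients of $F$. Digit $\ell\le L$ contributes the factor $u_{k_\ell}(2^{L-\ell}/3)$, of modulus $1/2$ if $k_\ell=0$ and $\sqrt3/2$ if $k_\ell=1$. Hence
\[
\|\hat F\|_p^p=\Lambda^{sL}\|\hat\varphi\|_p^{sp}\le C\Lambda^{sL}.
\]
Here $\|\hat\varphi\|_p<\infty$ by Theorem~\ref{thm:upper}, since $\varphi$ lies in the Wiener spaces of all orders.

Let $w=\lfloor(sL+1)\rho\rfloor$, a mode of the binomial distribution with parameters $sL$ and $\rho$. Let $A$ be the set of $\bk\in\{0,\dots,2^L-1\}^s$ with exactly $w$ nonzero digits in total. Since $\hat\varphi(0)=1$, all $\bk\in A$ satisfy
\[
|\hat F(\bk)|=\tau:=(\sqrt3/2)^w(1/2)^{sL-w}.
\]
The quantity $|A|\tau^p\Lambda^{-sL}$ is the binomial probability of $w$, so it is at least $1/(sL+1)$. Stirling's formula gives $|A|=\binom{sL}{w}=n^{1-6\delta+o(1)}$. For large $m$ it follows that
\begin{equation}\label{eq:eta}
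\frac{|A|}n\le\eta:=\frac{\|\hat F\|_p^p}{n\tau^p}\le n^{-6\delta+o(1)},\qquad\tau\ge2^{s\alpha L}n^{-\theta}.
\end{equation}

\begin{lemma}\label{lem:alias}
Under a standard randomization, with probability at least $1-n^{-6\delta+o(1)}$ there is a $\bv\in\mathcal M$ with $|Q(F_{\bv})|\ge\tau/2$.
\end{lemma}

\begin{proof}
For a row vector $y\in\F_2^m$ put
\[
G(y)=\frac1n\sum_{i=0}^{n-1}(-1)^{y\vec i}F(\bx_i)=\sum_{\bk:\,z(\bk)=y}S(\bk)\hat F(\bk).
\]
Then $Q(F_{\bv})=S(\bv)G(z(\bv))$, and $G$ does not depend on the middle rows of the matrices. Let $V=V_{1,L}+\dots+V_{s,L}$ and $\mathcal Y=\{y\in V:|G(y)|\ge\tau/2\}$. We first show that $\mathcal Y$ is large, and then that some $z(\bv)$ falls in it.

Call $\bk\in A$ \emph{isolated} if $z(\bk')\ne z(\bk)$ for all other $\bk'\in A$ and
\[
\Bigl|\sum_{\bk'\in\N_0^s\setminus\{\bk\}}Z(\bk\oplus\bk')S(\bk')\hat F(\bk')\Bigr|\le\tau/2 .
\]
By \eqref{eq:hit}, Lemma~\ref{lem:tail} and \eqref{eq:eta}, a given $\bk\in A$ fails to be isolated with probability at most $C\eta$. For isolated $\bk$ the values $z(\bk)$ are distinct, lie in $V$ by (P1), and satisfy $|G(z(\bk))|\ge\tau/2$. Markov's inequality therefore gives
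\begin{equation}\label{eq:Y}
\Pr(|\mathcal Y|<|A|/2)\le C\eta .
\end{equation}

Now condition on the shifts, on all rows outside the middle positions, and on the coset modulo $V_{j,L}$ of each middle row of each $C_j$. This fixes $\mathcal Y$. By (P1), the middle rows remain independent and are uniform on their cosets.

For each $j$, consider the integers $v_j$ with digits in middle positions such that $\vec v_j^{\,\mathsf T}C_j\in V$. They form a subspace that is determined by the conditioning and has dimension at least $J-t$, by (P2). Choose an injective linear map $\iota_j$ from $\F_2^{J-t}$ into this subspace. For $a\ne0$ put $\bv(a)=(\iota_1a,\dots,\iota_sa)\in\mathcal M$.

If $a$ and $a'$ are distinct and nonzero, then $\iota_ja$ and $\iota_ja'$ are linearly independent. The two corresponding combinations of rows of $C_j$ are thus independent and uniform on cosets of $V_{j,L}$ inside $V$. Summing over $j$ shows that the vectors $z(\bv(a))$, $a\ne0$, are pairwise independent and uniform on $V$.

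When $|\mathcal Y|\ge|A|/2$, the number of $a\neq0$ with $z(\bv(a))\in\mathcal Y$ has mean at least $(2^{J-t}-1)|A|/(2n)=n^{6\delta+o(1)}$. Its variance is at most its mean. By Chebyshev's inequality it vanishes with probability at most $n^{-6\delta+o(1)}$. Together with \eqref{eq:Y} this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha>0$. For each $m$, let $Q_1,\dots,Q_R$ be independent net rules with a standard randomization, where $R=R_m=n^{o(1)}$. Let $\check\mu_m$ be any measurable function of their matrices, their shifts and the values $Q_1(f),\dots,Q_R(f)$. Then there is a real periodic $f$, not depending on $m$, such that $\|f\|_*<\infty$ and, for every $\epsilon>0$,
\[
\lim_{m\to\infty}\Pr\bigl(|\check\mu_m-\mu|\le n^{-\theta(\alpha)-\epsilon}\bigr)=0 .
\]
\end{theorem}

\begin{proof}
We choose $f$ at random, independently of the nets. For each pair $(m,\delta)$, take fresh independent standard normal variables $\xi_0,\xi_{\bv},\xi'_{\bv}$ and put
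\[
f_{m,\delta}=\sigma\Bigl(\tau\xi_0+\sum_{\bv\in\mathcal M}\bigl(\xi_{\bv}\operatorname{Re}F_{\bv}+\xi'_{\bv}\operatorname{Im}F_{\bv}\bigr)\Bigr),\qquad\sigma=\frac1{m^22^{sJ}\Gamma}.
\]
Since $|\mathcal M|<2^{sJ}$ and $\tau\le1$, Lemma~\ref{lem:norm} gives $\E\|f_{m,\delta}\|_*\le Cm^{-2}$ uniformly in $\delta$. Thus
\[
f=\sum_{i\in\N,\ i>6/(1-H)}\ \sum_{m\ge i^2}f_{m,1/i}
\]
has $\|f\|_*<\infty$ almost surely. Fix $\delta=1/i$ and take $m$ large, so that in particular $m\ge i^2$ and $R\le n^\delta$. By \eqref{eq:eta},
\begin{equation}\label{eq:size}
\sigma\tau\ge n^{-\theta-12(2+\alpha)s\delta-o(1)} .
\end{equation}

For $1\le a\le R$, let $\bv_a$ be the first element of $\mathcal M$, in a fixed order, with $|Q_a(F_{\bv_a})|\ge\tau/2$, if there is one. It depends only on the $a$th net. For $b\ne a$, equations \eqref{eq:error}, \eqref{eq:hit} and Lemma~\ref{lem:tail} show that $|Q_b(F_{\bv_a})|>\tau/(12R)$ has probability at most $CR^p\eta$. Let $\mathcal G$ be the event that every $\bv_a$ exists and none of these inequalities occurs. Since $p<2$, Lemma~\ref{lem:alias} gives
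\[
\Pr(\mathcal G^c)\le Rn^{-6\delta+o(1)}+CR^4\eta\le n^{-2\delta+o(1)} .
\]

On $\mathcal G$ the $\bv_a$ are distinct. Choose $g_a\in\{\operatorname{Re}F_{\bv_a},\operatorname{Im}F_{\bv_a}\}$ with $|Q_a(g_a)|\ge\tau/3$, and let $T$ be the matrix with entries $T_{ba}=Q_b(g_a)/\tau$. Its diagonal entries have modulus at least $1/3$, and the other moduli in each row sum to at most $1/12$. So $T$ is invertible and $\|T^{-1}\mathbf 1\|_\infty\le4$, where $\mathbf 1$ is the vector of $R$ ones.

Let $\boldsymbol\xi\in\R^R$ collect the normal variables that multiply $g_1,\dots,g_R$ in $f_{m,\delta}$. Condition on nets in $\mathcal G$ and on all normal variables except $\boldsymbol\xi$ and the variable $\xi_0$ of $f_{m,\delta}$. Up to additive terms fixed by the conditioning,
\[
\mu=\sigma\tau\xi_0,\qquad\bigl(Q_b(f)\bigr)_{b\le R}=\sigma\tau\,T\bigl(\xi_0T^{-1}\mathbf 1+\boldsymbol\xi\bigr).
\]
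So $\check\mu_m$ is a function of $\xi_0T^{-1}\mathbf 1+\boldsymbol\xi$. Given this vector, $\xi_0$ is normal with variance $(1+\|T^{-1}\mathbf 1\|_2^2)^{-1}\ge1/(17R)$, and its density is at most $C\sqrt R$. Jointly over $f$ and the nets we obtain
\[
\Pr\bigl(|\check\mu_m-\mu|\le\sigma\tau n^{-3\delta}\bigr)\le\Pr(\mathcal G^c)+C\sqrt R\,n^{-3\delta}\le n^{-2\delta+o(1)} .
\]

This is summable in $m$. By Fubini's theorem, for almost every $f$ the probabilities conditional on $f$ are summable, and hence tend to zero. This holds for the countably many $\delta=1/i$ at once. Fix such an $f$ with $\|f\|_*<\infty$. Given $\epsilon$, choose $\delta$ with $(12(2+\alpha)s+3)\delta<\epsilon$ and use \eqref{eq:size}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\alpha>0$, use a standard randomization, and let $4\theta(\alpha)\le r=n^{o(1)}$. On the unit ball of each of $\K_1^\alpha$, $\W^\alpha$ and $\B^{s\alpha}$, the worst-case RMSE of $\hat\mu^{(r)}$ is $n^{-\theta(\alpha)+o(1)}$. A single integrand, lying in all three balls, has this rate.
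\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:embed}. The integrand can be rescaled because the median is homogeneous.
\end{proof}

\begin{remark}
The corollary covers the choice $r=m$ of \cite{Pan}. By Proposition~\ref{prop:opt}, the lattice median integrates the same function with RMSE $O(n^{-\alpha-1+\epsilon})$. By \eqref{eq:range}, it eventually wins by a factor larger than $n^{0.39}$. The corollary also shows that the threshold in Theorem~\ref{thm:upper} is sharp: if $0<\alpha<\gamma(p)$, then by \eqref{eq:rmse} some $f\in\K_1^\alpha$ has $\|\hat f\|_p=\infty$.
\end{remark}

\subsection{When $f$ is in a Korobov space with general $q$}\label{sub:q}

For $q\ge2$ the median behaves as the Sobolev results of \cite{Pan} suggest. We include a direct proof for completeness.

\begin{proposition}\label{prop:q2}
Let $2\le q\le\infty$, $\alpha>1-1/q$ and $r\ge4(\alpha+1/q)$. Under a standard randomization, the RMSE of $\hat\mu^{(r)}$ is at most $Cn^{-\alpha-1/q+\epsilon}\|f\|_{\alpha,q}$ for every $\epsilon>0$.
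\end{proposition}

\begin{proof}
Let $f_{\bL}$ be the part of the Fourier series with frequencies in $\Omega_{\bL}$. By H\"older's inequality, $\|f_{\bL}\|_{L^2}\le C2^{(1/2-1/q-\alpha)|\bL|}\|f\|_{\alpha,q}$.

Split $\bk$ into $\bk'$, holding the first $L_j$ digits of each $k_j$, and the remainder $\bk''$. Let $B(\bk'')$ be the product of $\pi2^{L_j-\ell}$ over the nonzero digits $(j,\ell)$ of $\bk''$. Then $\sum_{\bk''}B(\bk'')^p\le C$ for each $p>0$. Each residue class modulo $(2^{L_1},\dots,2^{L_s})$ has at most $2^s$ points in $\Omega_{\bL}$. Equations \eqref{eq:prod}, \eqref{eq:high} and the unitarity of the $U_{L_j}$ thus give
\[
\sum_{\bk'}|\hat f_{\bL}(\bk',\bk'')|^2\le2^sB(\bk'')^2\|f_{\bL}\|_{L^2}^2 .
\]
There are $2^{|\bL|}$ values of $\bk'$, so $\|\hat f_{\bL}\|_p\le C2^{(1/p-1/2)|\bL|}\|f_{\bL}\|_{L^2}$ for $p\le2$. Summing over $\bL$ gives $\|\hat f\|_p\le C\|f\|_{\alpha,q}$ whenever $1<1/p<\alpha+1/q$. Now apply \eqref{eq:rmse}.
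\end{proof}

For $q<2$ there is an obstruction shared by all binary nets. Each net is constant on some Walsh function of low order, and this forces it to err on many exponentials. Put
\[
c(q)=\frac14\Bigl(\frac2q-1\Bigr)\log_2\frac43 ,
\]
which is positive for $q<2$.

\begin{lemma}\label{lem:allnets}
Let $s=1$, $1\le q<q_1<2$ and $\alpha>0$. For each $m$ there are weights $w_h\ge0$, $h\in\N$, with
\begin{equation}\label{eq:wnorm}
\Bigl(\sum_{h\ge1}(1+h)^{\alpha q}w_h^q\Bigr)^{1/q}\le Cn^{\alpha+1/q-c(q_1)},
\end{equation}
such that every net rule $Q$ with $n$ points, whatever its matrix and shift, satisfies
\begin{equation}\label{eq:wlower}
\sum_{h\ge1}w_h^{q_1}|Q(e_h)|^{q_1}\ge C^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=m+1$, $N=2^L$, $\Phi(h)=|\tilde\varphi(h/N)|$ and $U^*(h)=\max_{0\le k<N}|U_L(k,h)|$. Define
\[
w_h=\Phi(h)^{1/q_1}\,U^*(h)^{2/q_1-1}.
\]
Since $\cos^4y+\sin^4y=(3+\cos4y)/4$,
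\[
\sum_{h=0}^{N-1}U^*(h)^4\le\sum_{h=0}^{N-1}\sum_{k=0}^{N-1}|U_L(k,h)|^4=\sum_{h=0}^{N-1}\prod_{i=1}^{m}\frac{3+\cos(2\pi2^{-i}h)}4=N\Bigl(\frac34\Bigr)^m .
\]
For the last equality, expand the product into exponentials. A nonempty signed sum of distinct numbers $2^{-i}$, $1\le i\le m$, is never an integer, so only the constant term survives. By Jensen's inequality, the sum of $U^*(h)^{q(2/q_1-1)}$ over a period is at most $Nn^{-qc(q_1)}$. On the block $iN<h\le(i+1)N$, $i\ge0$, we have $(1+h)^{\alpha q}\Phi(h)^{q/q_1}\le CN^{\alpha q}(1+i)^{-2}$. Summing over $i$ proves \eqref{eq:wnorm}.

For $0\le k<N$ let $\phi_k(x)=\wal_k(x)\varphi(\{Nx\})$. This function is real, smooth and periodic, with $|\tilde\phi_k(h)|=\Phi(h)|U_L(k,h)|$. Its integral is $1$ if $k=0$ and $0$ otherwise.

The first $m+1$ rows of $C_1$ are linearly dependent, so $z(k_0)=0$ for some $0<k_0<N$. Hence $Q(\phi_{k_0})=\pm Q(\phi_0)$. Ambiguous binary expansions do not affect this identity, because both functions vanish on $N^{-1}\Z$. It follows that $Q$ errs by at least $1/2$ on $\phi_k$ for some $k\in\{0,k_0\}$. Expand this $\phi_k$ in its Fourier series and pair $h$ with $-h$. Using $|U_L(k,h)|\le U^*(h)$ and H\"older's inequality, we get
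\begin{align*}
\frac14&\le\sum_{h\ge1}|Q(e_h)|\,\Phi(h)|U_L(k,h)|\\
&\le\Bigl(\sum_{h\ge1}w_h^{q_1}|Q(e_h)|^{q_1}\Bigr)^{1/q_1}\Bigl(\sum_{h\ge1}\Phi(h)|U_L(k,h)|^2\Bigr)^{1-1/q_1}.
\end{align*}
The last sum is at most $C$, by unitarity on each block and the decay of $\tilde\varphi$. This proves \eqref{eq:wlower}.
\end{proof}

\begin{theorem}\label{thm:allnets}
Let $1\le q<2$, $\alpha>1-1/q$ and $0<c<c(q)$. For each $m$, let $Q_1,\dots,Q_R$ be base-2 net rules with $n$ points each, where $R=R_m=n^{o(1)}$. Their matrices and shifts may have any joint distribution that does not depend on the integrand. Then there is an $f\in\K_q^\alpha$, not depending on $m$, such that
\[
\lim_{m\to\infty}\Pr\Bigl(\min_{a\le R}|Q_a(f)-\mu|\le n^{-\alpha-1/q+c}\Bigr)=0 .
\]
\end{theorem}

\begin{proof}
We use functions of $x_1$ only, so we may assume $s=1$. Choose $q_1\in(q,2)$ with $c(q_1)>c$. Let $\xi$ be a stable variable with characteristic function $\exp(-|y|^{q_1})$. It has a bounded density and a finite $q$th absolute moment. A combination of independent copies with real coefficients $(a_i)$ is distributed as $\|a\|_{q_1}\xi$.

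For each $m$, take fresh independent copies $\xi_h,\xi_h'$, independent of the nets, and put
\[
g_m(x)=\sum_{h\ge1}w_h\bigl(\xi_h\cos2\pi hx+\xi_h'\sin2\pi hx\bigr),
\]
with the weights of Lemma~\ref{lem:allnets} for that $m$. By \eqref{eq:wnorm}, $\E\|g_m\|_{\alpha,q}\le Cn^{\alpha+1/q-c(q_1)}$. Hence
\[
f=\sum_{m\ge1}m^{-2}2^{-m(\alpha+1/q-c(q_1))}g_m
\]
belongs to $\K_q^\alpha$ almost surely, and $\mu=0$.

Given the nets at level $m$, the variable $Q_a(g_m)$ is stable with scale at least $C^{-1}$. This follows from \eqref{eq:wlower} and the inequality $|\operatorname{Re}\zeta|^{q_1}+|\operatorname{Im}\zeta|^{q_1}\ge|\zeta|^{q_1}$ for complex $\zeta$. Condition also on all $g_{m'}$ with $m'\ne m$. Then $Q_a(f)$ has density at most $Cm^2n^{\alpha+1/q-c(q_1)}$. So the event in the theorem has joint probability at most $CRm^2n^{c-c(q_1)}$. This is summable in $m$, and Fubini's theorem shows that almost every $f$ has the stated property.
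\end{proof}

The median is one of the replicate means. Propositions~\ref{prop:opt} and~\ref{prop:q2} and Theorem~\ref{thm:allnets} therefore give the following.

\begin{corollary}
Let $1\le q\le\infty$, $\alpha>1-1/q$ and $4(\alpha+1/q)\le r=n^{o(1)}$. Under a standard randomization, $\hat\mu^{(r)}$ attains the optimal exponent $\alpha+1/q$ on $\K_q^\alpha$ if and only if $q\ge2$. If $q<2$, its exponent is at most $\alpha+1/q-c(q)$ for every distribution of binary matrices and shifts that does not depend on the integrand.
\end{corollary}

\subsection{When the base is large}\label{sub:base}

Let $b$ be a prime and, in this subsection only, let $n=b^m$. The completely random design in base $b$ is defined as before, with all matrix and shift entries independent and uniform on $\F_b$. Constants may now depend on $b$.

\begin{proposition}\label{prop:base}
Let $\kappa_b=\log_b(3+\ln b)$, $\alpha>\kappa_b$ and $r\ge4(\alpha+1)$. For the completely random design in base $b$, the RMSE of $\hat\mu^{(r)}$ is at most $Cn^{-\alpha-1+\kappa_b+\epsilon}\|f\|_{\W^\alpha}$ for every $\epsilon>0$.
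\end{proposition}

\begin{proof}
Use the Walsh functions $\wal_k(x)=e(\sum_\ell k_\ell x_\ell/b)$. Equation \eqref{eq:error} holds with $S(\bk)$ the value of $\wal_{\bk}$ at the shift and with $\Pr(Z(\bk)=1)=1/n$. Hence \eqref{eq:rmse} holds too. Equation \eqref{eq:prod} holds with arguments $b^{-\ell}\omega$ and
\[
u_d(y)=\frac1b\sum_{a=0}^{b-1}e\bigl(a(y-d/b)\bigr),\qquad0\le d<b .
\]
The modulus of $u_d(y)$ is at most $1$ and at most $1/(2b\operatorname{dist}(y-d/b,\Z))$. Thus
\[
\sum_d|u_d(y)|\le2+\sum_{1\le i\le b/2}\frac1i\le b^{\kappa_b}.
\]
For $d\ne0$ we also have $u_d(0)=0$, and so $|u_d(y)|\le\pi b|y|$.

Form the shells and the splitting $\bk=(\bk',\bk'')$ in base $b$. Let $B(\bk'')$ be the product of $\pi b^{1+L_j-\ell}$ over the nonzero digits of $\bk''$. Again $\sum_{\bk''}B(\bk'')^p\le C$, and
\[
\sum_{\bk'}|\hat f_{\bL}(\bk',\bk'')|\le b^{\kappa_b|\bL|}B(\bk'')\,|\nu|(\Omega_{\bL}).
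\]
For $p\le1$, H\"older's inequality over the $b^{|\bL|}$ values of $\bk'$ gives
\[
\|\hat f_{\bL}\|_p\le Cb^{(1/p-1+\kappa_b-\alpha)|\bL|}\int\langle\bo\rangle^\alpha\rd|\nu| .
\]
Summing over $\bL$ gives $\|\hat f\|_p\le C\|f\|_{\W^\alpha}$ for $1\le1/p<\alpha+1-\kappa_b$. Now apply \eqref{eq:rmse}.
\end{proof}

We have $\kappa_b\to0$ as $b\to\infty$, and $\kappa_{257}<0.39$. By \eqref{eq:range}, base $257$ has a strictly better worst-case exponent on $\W^\alpha$ than the standard binary randomizations, for every $\alpha\ge0.39$.

\section{Discussion}\label{sec:disc}

By \eqref{eq:rmse}, the median exploits sparsity of the Walsh coefficients. The spaces $\K_q^\alpha$ with $q<2$ impose sparsity of the trigonometric coefficients, and only part of it survives the change of basis. A general optimality theorem of the kind asked for in \cite{Pan} must therefore exclude these spaces, even though they are translation invariant and of tensor product type.

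Two exponents remain undetermined. The first is that of the standard randomizations for $1<q<2$, where we proved a polynomial loss but not its exact size. The second is the best exponent on $\K_1^\alpha$ for medians of $n^{o(1)}$ specially designed binary nets. Theorems~\ref{thm:upper} and~\ref{thm:allnets} place it between $\theta(\alpha)$ and $\alpha+1-c(1)<\alpha+0.897$.

Our results are asymptotic for fixed $s$, and we have not tracked subpolynomial factors or the dependence on the dimension. Theorems~\ref{thm:lower} and~\ref{thm:allnets} concern estimators built from the averages over whole nets. They do not restrict methods that use the individual function values, for example to fit a sparse trigonometric control variate.

\end{document}
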